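# Reachability Under Uncertainty: A Short Proof by Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem, posed by Chang and Amir, of finding the most reliable path in a directed acyclic graph whose edges fail independently given a hidden variable with $d$ values. Their approximation theorem says that a path of reliability at least $OPT^{1+\epsilon}$ can be found in time that, for fixed $d$, is polynomial in the input size and $1/\epsilon$. We give a short proof, with no restriction on the probabilities. The algorithm is a single loop of ordinary shortest-path computations, and its analysis rests on $\ln x\le x-1$. The same argument gives reliability at least $(1-\epsilon)OPT$ from at most $(9/\epsilon)^d$ shortest-path computations. We also prove their NP-completeness theorem by one standard reduction.

## 1 INTRODUCTION

This paper concerns the choice of a path through a network whose edge failures are correlated by a hidden variable, such as a fault shared by several links. Chang and Amir [2007] showed that the problem is NP-complete (their Theorem 3.1). Their main algorithmic result (their Theorem 4.6) is an algorithm achieving reliability $OPT^{1+\epsilon}$. For $n$ vertices and $d$ hidden states, the time bounds they state multiply to $O(dn^4(n\lfloor n^2/\epsilon\rfloor)^d)$. Our purpose is to give a simpler proof of this approximation theorem.

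The original argument builds a pseudo-polynomial dynamic program over cost vectors, rounds the edge costs, and converts an additive error into a multiplicative one under an extra assumption. It then prunes edges in order to remove that assumption. We need none of these four steps. We guess, from below, how reliable the optimal path is in each hidden state, and show that one shortest-path computation returns a path at least as reliable overall as the guess.

The theorem can also be approached through two lines of general work. The first computes approximate Pareto sets of paths [Papadimitriou and Yannakakis, 2000, Tsaggouris and Zaroliagis, 2009, Yang and Nikolova, 2016]. In its most direct form it bounds the range of the costs, keeps a $d$-dimensional table of paths at every vertex, and controls the accumulated error by induction. The second line, which is the closest to ours, solves linear problems for a grid of weight vectors. It has been used for convex Pareto sets [Diakonikolas and Yannakakis, 2008, Helfrich et al., 2023] and for low-rank quasi-concave minimization [Goyal and Ravi, 2013, Mittal and Schulz, 2013]. The idea of enumerating linearizations of the objective belongs to that work. Our simplification is the one-sided guess: its value is itself a lower bound on the output, so there is no need to analyze how an error in the weights affects the solution.

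Several other ingredients are familiar. Lemma 3.2 is a form of the variational bound behind the EM algorithm [Neal and Hinton, 1998]. Using the worst edge of the optimal path to set a scale is a standard device, which Chang and Amir also employ. The reduction in Section 3.1 is the usual chain construction for minimum-color paths, a problem studied in [Broersma et al., 2005, Yuan et al., 2005, Coudert et al., 2016]. It replaces Chang and Amir's two-step reduction, but we claim no novelty for it.

## 2 DEFINITIONS

Let $G=(V,E)$ be a directed acyclic graph with $n$ vertices, $m$ edges, a source $s$ and a sink $t\ne s$. A *path* always runs from $s$ to $t$. We assume that a path exists and discard vertices that lie on none.

The hidden variable $\mathcal X$ takes the value $k\in\{1,\dots,d\}$ with probability $p_k$. States with $p_k=0$ are discarded. Given $\mathcal X=k$, the edges survive independently, edge $e$ with probability $r_k(e)\in[0,1]$. For a path $\pi$, put

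$$r_k(\pi)=\prod_{e\in\pi}r_k(e),\qquad R(\pi)=\sum_k p_k\,r_k(\pi).$$

Thus $R(\pi)$, the *reliability* of $\pi$, is the probability that all its edges survive. Let $\pi^*$ be a most reliable path and let $OPT=R(\pi^*)$.

We use the conventions $\ln(1/0)=\infty$, $0\cdot\infty=0$ and $0^0=1$. Like Chang and Amir, we compute with real logarithms, and we count a logarithm or a power as one operation. Section 4.3 treats bit complexity for rational inputs.

## 3 RESULTS

We first prove hardness when $d$ is part of the input. We then prove the one inequality on which the algorithms depend.

### 3.1 HARDNESS

**Theorem 3.1.** *Given a network with rational probabilities and a rational number $\theta$, it is NP-complete to decide whether $OPT\ge\theta$.*

*Proof.* A path is a certificate, since its reliability can be computed exactly in polynomial time. For hardness, recall that it is NP-complete to decide whether a graph $H$ has a vertex cover of size at most $h$ [Karp, 1972].

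Let $H$ have vertices $1,\dots,d$ and edges $\{a_i,b_i\}$ for $1\le i\le q$, where $q\ge1$. Form a chain $s=v_0,v_1,\dots,v_q=t$ with two edges from $v_{i-1}$ to $v_i$, labeled $a_i$ and $b_i$. Let $\mathcal X$ be uniform, and let an edge fail exactly when $\mathcal X$ equals its label.

The labels on a path form a vertex cover $C$, and the path has reliability $1-|C|/d$. Conversely, every vertex cover contains the labels of some path. So $H$ has a vertex cover of size at most $h$ if and only if $OPT\ge1-h/d$. To avoid parallel edges, split each edge in two and let the second half never fail. □

### 3.2 A LOWER BOUND ON PATH RELIABILITY

A *guess* is a vector $z\in[0,1]^d$. It defines the edge lengths

$$\ell_z(e)=\sum_k p_kz_k\ln\frac1{r_k(e)}.$$

Let $\sigma_z$ be any shortest path for these lengths. One pass through $G$ in topological order finds it, so $\sigma_z$ and $R(\sigma_z)$ take $O(dm)$ operations to compute. The guess $z=(1,\dots,1)$ gives the path considered in Section 3.2 of [Chang and Amir, 2007].

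**Lemma 3.2.** *If $z_k\le r_k(\pi^*)$ for all $k$, then $R(\sigma_z)\ge\sum_kp_kz_k$.*

*Proof.* Let all sums run over the $k$ with $z_k>0$. Since $\sigma_z$ is no longer than $\pi^*$,

$$\sum_k p_kz_k\ln\frac1{r_k(\sigma_z)}\;\le\;\sum_k p_kz_k\ln\frac1{r_k(\pi^*)}\;\le\;\sum_k p_kz_k\ln\frac1{z_k}.$$

In particular, every term is finite. Rearranging and using $\ln x\le x-1$ gives

$$0\;\le\;\sum_kp_kz_k\ln\frac{r_k(\sigma_z)}{z_k}\;\le\;\sum_kp_k\bigl(r_k(\sigma_z)-z_k\bigr)\;\le\;R(\sigma_z)-\sum_kp_kz_k.\qquad\square$$

## 4 ALGORITHMS

It remains to list enough guesses that one of them lies just below $(r_1(\pi^*),\dots,r_d(\pi^*))$.

### 4.1 APPROXIMATION ALGORITHM

Given $0<\epsilon<1$, the algorithm is as follows.

1. For each $k$, let $T_k=\{\,r_k(e)^{j\epsilon}: e\in E,\ j=1,\dots,\lceil n/\epsilon\rceil\,\}$.
2. Compute $\sigma_z$ for every $z\in T_1\times\dots\times T_d$, and return the most reliable of these paths.

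**Theorem 4.1.** *For every network and every $0<\epsilon<1$, the algorithm returns a path of reliability at least $OPT^{1+\epsilon}$ in $O\bigl(dm\,(m\lceil n/\epsilon\rceil)^d\bigr)$ operations.*

*Proof.* There are at most $(m\lceil n/\epsilon\rceil)^d$ guesses, which gives the time bound.

Fix $k$ and write $r=r_k(\pi^*)$. Let $b$ be the least value of $r_k(e)$ on $\pi^*$, so that $b^n\le r\le b$. Take the least integer $j\ge1$ with $b^{j\epsilon}\le r$, and set $z_k=b^{j\epsilon}$. Then $j\le\lceil n/\epsilon\rceil$, so $z_k\in T_k$. Also $b^{(j-1)\epsilon}\ge r$, by minimality if $j>1$ and trivially if $j=1$. Hence

$$r\;\ge\;z_k\;=\;b^{(j-1)\epsilon}\,b^{\epsilon}\;\ge\;r^{1+\epsilon}.$$

For the guess $z$ so obtained, Lemma 3.2 and the convexity of $x^{1+\epsilon}$ give

$$R(\sigma_z)\;\ge\;\sum_kp_k\,r_k(\pi^*)^{1+\epsilon}\;\ge\;\Bigl(\sum_kp_k\,r_k(\pi^*)\Bigr)^{1+\epsilon}=OPT^{1+\epsilon}.\qquad\square$$

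This proves Theorem 4.6 of Chang and Amir. Their count assumes $m\le\binom n2$, in which case $m\lceil n/\epsilon\rceil\le n\lfloor n^2/\epsilon\rfloor$. Our running time is therefore within the bound they state.

The proof also avoids a gap in their pruning step. That step needs $OPT$ to be at most the least conditional survival probability of an edge on $\pi^*$, which can fail when $d\ge2$. For example, a single edge with survival probabilities $1$ and $1/4$ in two equally likely states has $OPT=5/8$.

### 4.2 A MULTIPLICATIVE GUARANTEE

Proposition 4.4 of Chang and Amir achieves reliability $(1-\epsilon)OPT$ in pseudo-polynomial time for fixed $d$. With a different list of guesses, Lemma 3.2 gives this guarantee from a number of shortest-path computations that does not depend on the graph or the probabilities.

**Proposition 4.2.** *For $0<\epsilon<1$, a path of reliability at least $(1-\epsilon)OPT$ can be found with at most $(9/\epsilon)^d$ shortest-path computations, and so in $O(dm(9/\epsilon)^d)$ operations.*

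*Proof.* Let $N=\lceil d/\epsilon\rceil$. For each vector $a$ of $d$ nonnegative integers with sum at most $N$, find a shortest path for the lengths $\sum_ka_k\ln(1/r_k(e))$. Return the most reliable path found. The number of vectors is $\binom{N+d}{d}\le(3(N+d)/d)^d\le(9/\epsilon)^d$.

We may assume $OPT>0$. Put $u=OPT/N$ and $a_k=\lfloor p_kr_k(\pi^*)/u\rfloor$. Then $N-d\le\sum_ka_k\le N$, so this vector is tried. Its lengths equal $\ell_z/u$ for the guess $z_k=ua_k/p_k\le r_k(\pi^*)$. By Lemma 3.2, its path has reliability at least $u(N-d)\ge(1-\epsilon)OPT$. □

### 4.3 FINITE PRECISION

Exact real arithmetic is not essential to Theorem 4.1. Suppose $\epsilon$ and the probabilities are rational, and let $D$ be the product of the denominators of all the $p_k$ and $r_k(e)$. If $OPT=0$, any path will do. If $OPT=1$, a preliminary search among the edges that never fail finds an optimal path. Otherwise $1/D\le OPT\le1-1/D$, and Bernoulli's inequality gives

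$$OPT^{1+\epsilon/2}-OPT^{1+\epsilon}\;\ge\;OPT^2\cdot\frac\epsilon2\,(1-OPT)\;\ge\;\delta,\qquad\text{where }\delta=\frac{\epsilon}{2D^3}.$$

Run the algorithm with $\epsilon/2$, which multiplies the bound on the number of guesses by at most $2^d$. Infinite lengths can be recognized exactly. Compute each finite edge length to within $\delta/(2n)$, which takes polynomial time, and compare the reliabilities of the resulting paths exactly.

Each computed path is within $\delta$ of being shortest, so the proof of Lemma 3.2 loses only an additive $\delta$. The output therefore has reliability at least $OPT^{1+\epsilon/2}-\delta\ge OPT^{1+\epsilon}$, using polynomially many bit operations per guess.

## 5 CONCLUSION

The approximation theorem of Chang and Amir follows from two facts. Any underestimate of the optimal path's conditional reliabilities can be matched, on average over the hidden state, by one shortest path. A close enough underestimate can be found among the powers of the edge probabilities. The first fact alone, applied to a uniform grid, also gives a $(1-\epsilon)$-approximation whose operation count is linear in the size of the graph for fixed $d$ and $\epsilon$.

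## References

[Broersma et al., 2005] H. Broersma, X. Li, G. Woeginger and S. Zhang. Paths and cycles in colored graphs. *Australasian Journal of Combinatorics*, 31.

[Chang and Amir, 2007] A. Chang and E. Amir. Reachability under uncertainty. In *Proceedings of UAI*. arXiv:1206.5253 (2012).

[Coudert et al., 2016] D. Coudert, S. Pérennes, H. Rivano and M.-E. Voge. Combinatorial optimization in networks with shared risk link groups. *Discrete Mathematics and Theoretical Computer Science*, 18(3).

[Diakonikolas and Yannakakis, 2008] I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. In *Proceedings of SODA*.

[Goyal and Ravi, 2013] V. Goyal and R. Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Operations Research Letters*, 41(2):191–196.

[Helfrich et al., 2023] S. Helfrich, S. Ruzika and C. Thielen. Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166.

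[Karp, 1972] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103.

[Mittal and Schulz, 2013] S. Mittal and A. S. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming*, 141:103–120.

[Neal and Hinton, 1998] R. M. Neal and G. E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.

[Papadimitriou and Yannakakis, 2000] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, 86–92.

[Tsaggouris and Zaroliagis, 2009] G. Tsaggouris and C. Zaroliagis. Multiobjective optimization: improved FPTAS for shortest paths and non-linear objectives with applications. *Theory of Computing Systems*, 45(1):162–186.

[Yang and Nikolova, 2016] G. Yang and E. Nikolova. Approximation algorithms for route planning with nonlinear objectives. In *Proceedings of AAAI*. arXiv:1511.07412.

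[Yuan et al., 2005] S. Yuan, S. Varma and J. P. Jue. Minimum-color path problems for reliability in mesh networks. In *Proceedings of INFOCOM*.
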